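# Zeroth-Order Optimization with Sparse Directions: Near-Optimal Query Complexity for Every Hessian Spectrum under Quadratic Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much dense search directions, such as Gaussian ones, can help a zeroth-order method when the Hessian spectrum is skewed. We study quadratically regular convex functions, whose Hessian stays within a constant factor of one unknown matrix with eigenvalues at most $\lambda_1\ge\dots\ge\lambda_d$. A query returns a two-point difference, in exact arithmetic and at unrestricted points. For $\mu$-strongly convex functions with gradient variance $\sigma^2$, the minimax number of queries for small accuracy $\varepsilon$ is, up to logarithmic factors,
$$\sum_{i=1}^d\min\Big\{i,\sqrt{\lambda_i/\mu}\Big\}+\frac{d\sigma^2}{\mu\varepsilon}.$$
The lower bound allows all directions, while the upper bound uses only coordinate directions. We also settle the noiseless case without strong convexity. If a minimizer lies within distance $R$ and each direction has at most $s$ nonzero entries, the complexity is, up to logarithmic factors,
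$$\frac ds+\sum_{i=1}^d\min\{i,\sqrt{a_i},a_i\},\qquad a_i=\lambda_iR^2/\varepsilon .$$
Both results hold for every eigenvalue profile. In these two settings, and up to logarithms, dense directions save at most an additive $d$ queries.

## 1 Introduction

Many large learning problems provide loss values but no usable gradients. Black-box attacks and memory-limited fine-tuning are two examples. We consider problems of the form
$$\min_{x\in\mathbb R^d}f(x)=\mathbb E_\xi[F(x,\xi)],\tag{1}$$
which include finite sums sampled by minibatches. A two-point method observes differences $F(x+v,\xi)-F(x-v,\xi)$. ZO-SGD-Gauss (ZSG) takes $v$ Gaussian. ZO-SGD-Coordinate (ZSC) takes $v$ along a uniformly random axis.

Our starting point is *Stochastic Gaussian Zeroth-Order Optimization: Improved Convergence Analysis under Skewed Hessian Spectra*, cited below as [SGZO]. It assumes quadratic regularity, with Hessian $M\succeq\mu I$. For ZSG it proves the bounds $O(\operatorname{tr}(M)\mu^{-1}\log(1/\varepsilon))$ without noise and $O(\operatorname{tr}(M)\sigma^2/(\mu^2\varepsilon))$ with noise. Its bound for ZSC has $d\lambda_{\max}(M)$ in place of the trace.

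That comparison concerns upper bounds for two particular algorithms. It leaves two questions open. How much can *any* method gain from a skewed spectrum? How much of the gain requires dense directions?

We answer both under the assumptions of [SGZO], up to logarithmic factors and for bounded regularity ratio. The trace turns out not to be the right measure, and coordinate directions already achieve the full gain. A real advantage for dense directions appears once strong convexity is dropped, and we determine it in the noiseless case.

### 1.1 Literature Review

Nesterov and Spokoiny (2017) obtain $\tilde O(d\sqrt\kappa)$ queries for condition number $\kappa$. Accelerated coordinate descent needs $\tilde O(\sum_i\sqrt{M_{ii}/\mu})$ partial derivatives (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). This depends on the diagonal of $M$ and not on its spectrum. Yue et al. (2023) give the spectral bounds $\tilde O(\operatorname{tr}(M)/\mu)$ and $\tilde O(\sum_i\sqrt{\lambda_i/\mu})$ for quadratics with Gaussian directions. A recent preprint (arXiv:2612.06907) extends trace bounds to non-quadratic objectives. When the whole matrix is available, Dereziński and Sidford (2025) solve dense systems with $k$ large eigenvalues in time $\tilde O(d^2+k^\omega)$.

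For lower bounds, Duchi et al. (2015) show that noise costs a factor $d$ under two-point feedback. Our noise lower bound is of this classical type. Braverman et al. (2020) use Wishart matrices against gradient methods. The closest result to ours is by Dorn et al. (2026), who prove $\Omega(d\min\{d,\sqrt\kappa\})$ for exact values. This is the flat-spectrum case of our bound. Like them, we study a Wishart prior on affine slices through a posterior identity. We also randomize the linear term, which gives an identity that adds over blocks of different sizes.

Our algorithm borrows the following tools:

- fractional-order momentum, from Corner Gradient Descent (Yarotsky, 2025);
- pivots sampled by ridge leverage scores (Musco and Musco, 2017);
- score estimation by random projections (Spielman and Srivastava, 2011) along a chain of regularizations (Kapralov et al., 2014);
- affine approximation of Lipschitz maps (Dorronsoro, 1985; Bates et al., 1999);
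- random embeddings (Wang et al., 2016).

### 1.2 Contributions

The following statements are for quadratically regular functions with bounded regularity ratio, and for small target accuracy.

- We determine the minimax complexity of the strongly convex stochastic problem for every eigenvalue profile, up to logarithms (Theorem 4.5). The lower bound has no logarithmic loss, and the noise term is tight up to a constant.
- Coordinate differences attain this complexity without knowledge of the Hessian. With $k$ large eigenvalues, a well-conditioned remainder and no noise, $\tilde O(d+k^2)$ queries suffice.
- Uniformly sampled coordinates, as in ZSC, can require $\Omega(kd)$ queries on the same class, however the answers are processed (Corollary 4.6).
- Without strong convexity or noise, we determine the tradeoff between sparsity and queries for every profile, up to logarithms (Theorem 4.7). Sparsity $s$ costs an additive $d/s$.

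## 2 Notation and Assumptions

We write $\|x\|_M^2=x^\top Mx$, and $\lambda_i(M)$ for the $i$-th largest eigenvalue. The letters $c,C$ denote positive universal constants that may change between occurrences. Fix $q\ge1$, $R>0$ and a *profile* $\lambda_1\ge\dots\ge\lambda_d\ge\mu\ge0$.

**Assumption 2.1.** The function $f$ is $C^2$ and has a minimizer $x^*$ with $\|x^*\|\le R$. There is a matrix $M\succeq0$ with $\lambda_i(M)\le\lambda_i$ for all $i$ such that, for all $x$,
$$q^{-1}M\preceq\nabla^2f(x)\preceq M,\qquad\nabla^2f(x)\succeq\mu I .$$

The quadratic regularity assumption of [SGZO], due to Frangella et al. (2023), gives the first condition with $M=\gamma_u\nabla^2f(0)$ and $q=\gamma_u/\gamma_l$. Quadratics have $q=1$.

**Assumption 2.2.** Each $F(\cdot,\xi)$ is $C^1$. For all $x$, we have $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

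A *query* $(x,v)$ returns the real number $F(x+v,\xi)-F(x-v,\xi)$ for a fresh $\xi$. It is *$s$-sparse* if $v$ has at most $s$ nonzero entries, and it is a *coordinate query* if $s=1$. The point $x$ and the length of $v$ are unrestricted. For $s=d$ and $\sigma=0$, this is the usual value oracle for $f-f(0)$.

Let $N_s(\varepsilon)$ be the smallest budget of $s$-sparse queries with which a randomized algorithm achieves $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$ on every problem satisfying both assumptions. The algorithm knows the parameters of the class, but not $M$.

Our results are expressed through
$$\Phi(\nu)=\sum_{i=1}^d\min\Big\{i,\ \sqrt{\lambda_i/\nu},\ \lambda_i/\nu\Big\}.\tag{2}$$
The third entry is inactive when $\nu\le\lambda_d$. For $t\ge1$, we have $\Phi(\nu)\le\Phi(\nu/t)\le t\,\Phi(\nu)$.

## 3 Algorithm Description

We first connect coordinate queries with derivatives. A *row query* to a matrix $A$ returns $e_i^\top Av$ for a chosen index $i$ and vector $v$.

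**Lemma 3.1.** *Suppose $f$ is $C^2$, $0\preceq\nabla^2f\preceq LI$, and Assumption 2.2 holds.*

*(a) For any $x$, $\alpha>0$ and integer $n\ge1$, we can use $nd$ coordinate queries to obtain $\hat g$ with $\mathbb E\|\hat g-\nabla f(x)\|^2\le2\sigma^2/n+2L^2\alpha^2d^2$.*

*(b) Given $\eta>0$ and an integer $\bar N$, one can draw a random cube, whose law depends only on $d,L,\sigma,\eta,\bar N$, with the following property. Let $H$ be the average of $\nabla^2f$ over the cube. Any $\bar N$ adaptive row queries $(i,v)$ to $H$ can be simulated with two coordinate queries each. With probability at least $0.99$, all errors are at most $\eta\|v\|$.*

The proof is in Appendix B.1. The main task is therefore to solve a system $Ax=b$, with $I\preceq A\preceq\kappa I$, using few row queries. For $k\ge1$, put
$$\phi_k(t)=\sqrt{t/(t+k^2)} .$$
We call $A$ *$k$-admissible* if $\operatorname{tr}\phi_k(A)\le2k$. We call weights $w$ *good for $A$* if $w_i\ge\phi_k(A)_{ii}$ for all $i$ and $\sum_iw_i\le C_0k$, where $C_0$ is a universal constant.

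The solver uses these weights twice. It first samples about $k$ pivots and eliminates them. It then runs about $k$ momentum steps on the remaining system, sampling about $k$ coordinates per step.

The momentum iteration for a system $By=b$ is as follows. Let $\tau=1/\log(8k)$, and let $c_j$ be the Taylor coefficients of $(1-z)^{\tau-2}$. Set
$$y_t=-\sum_{r=0}^{t-1}c_{t-1-r}\,\hat g_r,\qquad g_t=By_t-b,\qquad
\hat g_{t,i}=\begin{cases}g_{t,i}/p_i&\text{with probability }p_i,\\0&\text{otherwise,}\end{cases}\tag{3}$$
with all sampling decisions independent. One *round* returns the average $\bar y$ of $y_0,\dots,y_{n-1}$, where $n=\lceil800k/\tau^2\rceil$.

> **Algorithm 1: Pivoted solver**
>
> **Input:** row access to $A$, vector $b$, weights $w$, parameters $k,\delta$. Put $\mathcal L=\log(2dk\kappa/\delta)$.
>
> 1. Put each $i$ in $S$ independently with probability $\min\{1,C\mathcal Lw_i\}$. Let $\bar S$ be the complement. Read $A_{SS}$.
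> 2. Define $\tilde A=A_{\bar S\bar S}-A_{\bar SS}A_{SS}^{-1}A_{S\bar S}$, without forming it. Compute $\tilde b=b_{\bar S}-A_{\bar SS}A_{SS}^{-1}b_S$.
> 3. Start from $y=0$ and repeat $C\mathcal L$ times: run a round of (3) with matrix $\tilde A/k^2$, right side $(\tilde b-\tilde Ay)/k^2$ and $p_i=\min\{1,77\tau^{-2}w_i\}$, and add its output to $y$.
> 4. Return $x$ with $x_{\bar S}=y$ and $x_S=A_{SS}^{-1}(b_S-A_{S\bar S}y)$.

Good weights are not known in advance. We learn them along the chain $A_r=I+2^{-r}(A-I)$, which starts near the identity and ends at $A_0=A$. Appendix C.1 gives the procedure.

> **Algorithm 2: ZO-Pivoted-Coordinate method**
>
> Draw the cube of Lemma 3.1(b), which fixes $H$. Set $x^0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Estimate $\nabla f(x^t)$ by $\hat g$, using Lemma 3.1(a) with $n=n_t$.
> 2. Learn weights for $H/\mu$ and apply Algorithm 1 to obtain $p\approx H^{-1}\hat g$.
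> 3. Set $x^{t+1}=x^t-p/q$.

## 4 Main Theoretical Results

We treat quadratics first and then general functions. The lemmas are proved in Appendix B, the theorems in Appendix C and the corollary in Appendix D.

The first lemma shows that the momentum iteration is governed by the diagonal of $B^{1/2}$. These diagonal entries sum to $\operatorname{tr}B^{1/2}$ in every basis.

**Lemma 4.1.** *Suppose $k^{-2}I\preceq B\preceq I$ and $p_i\ge\min\{1,54\tau^{-2}(B^{1/2})_{ii}\}$ for all $i$. Then one round of (3) gives $\mathbb E\|B\bar y-b\|^2\le\frac14\|b\|^2$.*

**Lemma 4.2.** *Suppose $A\succeq I$ and $w_i\ge\phi_k(A)_{ii}$. Put each $i$ in $S$ independently with probability $\min\{1,\gamma w_i\}$. With probability at least $1-2de^{-\gamma/10}$, the matrix $B=\tilde A/k^2$ satisfies $k^{-2}I\preceq B\preceq I$ and $(B^{1/2})_{ii}\le\sqrt2\,w_i$ for $i\in\bar S$.*

**Theorem 4.3.** *Let $0<\delta\le1/2$, and let $A$ be $k$-admissible with $I\preceq A\preceq\kappa I$. Given $b,k,\kappa,\delta$, one can find $x$ with $\|Ax-b\|\le\delta\|b\|$, with probability at least $1-\delta$, using at most*
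$$Ck^2\log^8(2dk\kappa/\delta)$$
*row queries. This remains true if each answer has error at most $\eta\|v\|$, where $\eta>0$ depends only on $d,k,\kappa,\delta$.*

If $\mu>0$, the matrix $M/\mu$ is admissible for $k=\sqrt{\Phi(\mu)}$. Indeed, separating the indices $i\le k$ from the others gives
$$k\operatorname{tr}\phi_k(M/\mu)\le\sum_i\min\{k,\sqrt{\lambda_i/\mu}\}\le k^2+\Phi(\mu).\tag{4}$$

The next lemma supplies the converse. A block of size $m$ and condition number about $m^2$ costs about $m^2$ queries, and these costs add.

**Lemma 4.4.** *There are universal constants $\Gamma\ge1$ and $c_1,c_2>0$ with the following property. Fix $\mu>0$ and disjoint coordinate blocks of sizes $m_j$. Consider the quadratics $\frac12x^\top Ax-b^\top x$ with $\|x^*\|\le R$ in which $A$ is block diagonal, block $j$ lies between $\mu I$ and $\Gamma m_j^2\mu I$, and $A=\mu I$, $b=0$ outside the blocks. Suppose a randomized algorithm finds a $c_1\mu R^2$-suboptimal point of each with probability at least $3/5$. Then it needs at least $c_2\sum_jm_j^2$ adaptive linear measurements of $(A,b)$.*

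We can now state the result for the setting of [SGZO]. Put $\Lambda=\log(dq\lambda_1R^2/\varepsilon)$.

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2, let $\mu>0$ and $0<\varepsilon\le c\mu R^2$. For every profile,*
$$c\Big(\Phi(\mu)+\frac{d\sigma^2}{\mu\varepsilon}\Big)\le N_d(\varepsilon)\le N_1(\varepsilon)\le C\Big(q^2\Lambda^9\,\Phi(\mu)+q^3\frac{d\sigma^2}{\mu\varepsilon}\Big).$$
*The lower bound already holds for quadratics.*

Since $d\le\Phi(\mu)\le\sum_i\lambda_i/\mu$, both terms are at most the corresponding trace expressions of [SGZO]. For bounded $q$, no choice of directions improves on coordinates by more than logarithmic factors. The way coordinates are sampled does matter, as the next result shows.

**Corollary 4.6.** *In the setting of Theorem 4.5, suppose each query is $(x,\alpha e_i)$, where $i$ is drawn uniformly after $x$ and $\alpha$ are chosen. Then, even for $\sigma=0$, every algorithm needs at least $c\,d\max_i\min\{i,\sqrt{\lambda_i/\mu}\}$ queries.*

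Strong convexity forces $\Phi(\mu)\ge d$. Without it, the complexity can be independent of $d$, and sparsity acquires a price.

**Theorem 4.7.** *Under Assumption 2.1, let $\mu=\sigma=0$ and $0<\varepsilon\le c\lambda_1R^2$. For every profile and every $1\le s\le d$,*
$$c\Big(\frac ds+\frac{\Phi(\varepsilon/R^2)}{\log(2d)}\Big)\le N_s(\varepsilon)\le Cq^2\Lambda^{10}\Big(\frac ds+\Phi(\varepsilon/R^2)\Big).$$
*The lower bound already holds for quadratics.*

Thus, for bounded $q$ and up to logarithms, perturbing a $1/\Phi$ fraction of the coordinates is as good as perturbing all of them.

## 5 Examples

We evaluate the bounds on two standard spectra, with $q=O(1)$ and $\sigma=0$. Logarithmic factors are omitted. We report no numerical experiments.

### 5.1 A Few Large Eigenvalues

Let $k$ entries of the profile equal $\kappa\mu$, where $\kappa\ge k^2$, and let the others be $O(\mu)$.

| Result | Queries |
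|---|---|
| ZSG [SGZO] | at most $d+k\kappa$ |
| Gaussian method for quadratics (Yue et al., 2023) | at most $d+k\sqrt\kappa$ |
| Any method with uniform coordinates (Corollary 4.6) | at least $kd$ |
| Algorithm 2 (Theorem 4.5) | at most $d+k^2$ |
| Any method with any directions (Theorem 4.5) | at least $d+k^2$ |

Up to $\sqrt d$ large eigenvalues can therefore be handled at the cost of polylogarithmically many finite-difference gradients.

### 5.2 Power-Law Decay

Let $\mu=0$ and $\lambda_i=Li^{-\beta}$, with $\beta>1$ fixed. Put $a=LR^2/\varepsilon$ and suppose $d\ge a^{1/\beta}$. The minimum in (2) changes branch at $i=a^{1/(\beta+2)}$ and at $i=a^{1/\beta}$. Summing the three ranges gives
$$N_s(\varepsilon)=\begin{cases}\tilde\Theta\big(d/s+a^{1/\beta}\big),&1<\beta\le2,\\[2pt] \tilde\Theta\big(d/s+a^{2/(\beta+2)}\big),&\beta>2.\end{cases}$$
For $\beta>2$, the exponent is smaller than the accelerated exponent $1/2$, although each query returns only one number.

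## 6 Conclusion and Future Work

Under quadratic regularity, the sum $\Phi$ describes what a skewed spectrum is worth to a two-point method. Up to logarithms, coordinate directions attain it for strongly convex problems. For noiseless convex problems, sparsity $s$ adds $d/s$ queries.

These are results on query complexity in exact arithmetic. For noisy or non-quadratic objectives, Algorithm 2 may query very distant points, and its scale parameters come from compactness arguments. The noise lower bound uses Gaussian samples, so it does not cover sums with a fixed small number of terms.

Three questions remain open here: the optimal dependence on $q$, the optimal logarithmic factors, and the sparsity tradeoff with noise and without strong convexity.

## A Several Useful Lemmas

**Lemma A.1** (matrix Bernstein; Tropp, 2012). *Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le1/\gamma$ and $\|\sum_i\mathbb EX_i^2\|\le1/\gamma$. Then $\mathbb P(\|\sum_iX_i\|\ge1/2)\le2de^{-\gamma/10}$.*

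**Lemma A.2** (see Bhatia, 1997). *On positive semidefinite matrices, the functions $\sqrt t$ and $t/(t+k^2)$ are operator monotone, and hence so is $\phi_k$. If $h$ is concave, then $X\mapsto\operatorname{tr}h(X)$ is concave.*

**Lemma A.3.** *Let $H=ZZ^\top$, where $Z$ is an $m\times(m+2)$ standard Gaussian matrix. Given $H$, let $b\sim\mathcal N(0,H)$ and $z=H^{-1}b$. On $H\succ0$, the pair $(H,b)$ has density*
$$p_0(H,b)\propto\exp\big(-\tfrac12\operatorname{tr}H-\tfrac12b^\top H^{-1}b\big).$$
*Moreover, $\mathbb E\|H\|\le Cm$, $\mathbb E(\operatorname{tr}H^{-1})^{5/4}\le Cm^{5/4}$ and $\mathbb E\|z\|^{5/2}\le Cm^{5/4}$.*

*Proof.* The Wishart density is proportional to $(\det H)^{1/2}e^{-\operatorname{tr}H/2}$, and each $(H^{-1})_{ii}$ has law $1/\chi_3^2$ (Muirhead, 1982, Chapter 3). The determinant cancels against the Gaussian normalization. The bound on $\|H\|$ is the standard norm bound for Gaussian matrices. The other two bounds follow from $\mathbb E(\chi_3^2)^{-5/4}<\infty$, the conditional law $z_i\sim\mathcal N(0,(H^{-1})_{ii})$, and Minkowski's inequality in $L^{5/4}$. ∎

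## B Proof of Important Lemmas

### B.1 Proof of Lemma 3.1

**(a)** Draw $z$ uniformly from $x+[-\alpha,\alpha]^d$ and reset $z_i=x_i$. The query $(z,\alpha e_i)$, divided by $2\alpha$, equals
$$\frac1{2\alpha}\int_{-\alpha}^{\alpha}\partial_iF(z+te_i,\xi)\,dt .$$
The same expression with $f$ in place of $F$ is within $L\alpha\sqrt d$ of $\partial_if(x)$. The remainder has mean zero. By Jensen's inequality, its variance is at most the average of $\mathbb E(\partial_iF-\partial_if)^2$ over the cube. These variances sum over $i$ to at most $\sigma^2$. Averaging $n$ independent copies for each $i$ proves the claim.

**(b)** Let $\mathcal E_p$ denote averaging over each of the $p^d$ congruent subcubes of the unit cube. We claim that, for some $p=p(d,L,\eta)\ge2$, every $L$-Lipschitz $C^1$ map $g$ from the unit cube to $\mathbb R^d$ satisfies
$$\int\|\mathcal E_pDg\|_F\le1/p\quad\Longrightarrow\quad\sup_{y,y'}\|g(y)-g(y')\|\le\eta/8.\tag{5}$$
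Otherwise, take a counterexample $g_p$ for each $p$, normalized to vanish at the center. By Arzelà–Ascoli, a subsequence converges uniformly to a nonconstant map $g$. For every smooth test function $\varphi$,
$$\int\varphi\,Dg_p=\int(\varphi-\mathcal E_p\varphi)\,Dg_p+\int\varphi\,\mathcal E_pDg_p\longrightarrow0 .$$
So $Dg=0$ in distributions, a contradiction.

Take a large cube and subdivide it $K$ times, splitting each cell into $p^d$ parts each time. For a uniform point of the large cube, let $H_j$ be the average of $\nabla^2f$ over the level-$j$ cell containing it. This is a martingale, so
$$\sum_{j<K}\mathbb E\|H_{j+1}-H_j\|_F^2\le dL^2 .$$
Choose a uniform level $j<K$ and a uniform cell $Q$ of that level. Let $x_Q$ be its center, $\ell$ its side and $H$ its average Hessian. By Markov's inequality, the map
$$g(y)=\ell^{-1}\nabla f(x_Q+\ell y)-Hy,\qquad y\in[-\tfrac12,\tfrac12]^d,$$
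satisfies the hypothesis of (5) except with probability $p^2dL^2/K$. Choose $K$ to make this at most $1/200$. Outside this event,
$$\|\nabla f(x)-\nabla f(x')-H(x-x')\|\le\eta\ell/8\qquad(x,x'\in Q).$$

By homogeneity, take $\|v\|=1$. Put $\alpha=\ell/4$. Subtract the answer to $(x_Q,\alpha e_i)$ from the answer to $(x_Q+\alpha v,\alpha e_i)$, and divide by $2\alpha^2$. Both segments lie in $Q$. Given the past, the result has mean within $\eta/2$ of $e_i^\top Hv$ and variance at most $32\sigma^2/\ell^2$.

Choose the initial cube so large that $128\bar N\sigma^2/(\ell\eta)^2\le1/200$ at every level. Chebyshev's inequality and a union bound finish the proof. ∎

### B.2 Proof of Lemma 4.1

Put $\theta=2-\tau\in[3/2,2)$. For $a\in[k^{-2},1]$, define
$$D_a(z)=(1-z)^\theta+az,\qquad U_a(z)=\frac{az}{D_a(z)},\qquad V_a(z)=\frac{(1-z)^{\theta-1}}{D_a(z)} .$$

**No zeros in the disc.** Let $|z|<1$ and $\operatorname{Im}z>0$. Then $(1-z)^2/z=z+z^{-1}-2$ has argument in $(-\pi,0)$, and $(1-z)^{-\tau}$ has argument in $(0,\pi/2)$. Their product is not a negative real number, so $D_a(z)\ne0$. The lower half-disc follows by conjugation. For real $z\in(-1,1)$, we have $D_a(z)>0$.

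**A bound on the circle.** Let $z=e^{i\omega}$ with $0\le\omega\le\pi$. Put $\rho=(2\sin(\omega/2))^\theta$ and $\gamma=\tau(\pi-\omega)/2$. Then
$$|D_a(z)|=|a-\rho e^{i\gamma}|\ge(a+\rho)\sin(\gamma/2).$$
For $\omega\le2\pi/3$, the sine is at least $\tau/6$. For $\omega\ge2\pi/3$, we have $\rho\ge2\ge2a$, and so $|D_a|\ge(a+\rho)/3$. Hence $|D_a|\ge\tau(a+\rho)/6$ on the whole circle.

Write $U_t(a)$ and $V_t(a)$ for the Taylor coefficients of $U_a$ and $V_a$. Parseval's identity and $2\sin(\omega/2)\ge2\omega/\pi$ give
$$\sum_tU_t(a)^2\le\frac{18}{\tau^2}\int_0^\infty\frac{a^2\,dy}{(a+y^\theta)^2}\le\frac{27a^{1/\theta}}{\tau^2}\le\frac{27\sqrt a}{\tau^2},\tag{6}$$
$$\sum_tV_t(a)^2\le\frac{18}{\tau^2}\int_0^\infty\frac{dy}{(a+y^\theta)^{2/\theta}}\le\frac{36a^{-1/\theta}}{\tau^2}\le\frac{100k}{\tau^2}.\tag{7}$$
The last step uses $a^{-1/\theta}\le k^{1+\tau}\le ek$.

**The sampling noise.** The vectors $\zeta_t=\hat g_t-g_t$ are martingale differences with conditional covariance $\operatorname{diag}((p_i^{-1}-1)g_{t,i}^2)$. As formal power series, (3) reads
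$$\big((1-z)^\theta I+zB\big)\sum_tg_tz^t=-(1-z)^{\theta-1}b-zB\sum_t\zeta_tz^t .$$
Therefore $g_t=-V_t(B)b-\sum_{r<t}U_{t-r}(B)\zeta_r$, and the terms of this sum are orthogonal in $L^2$. By (6), $\sum_tU_t(B)^2\preceq27\tau^{-2}B^{1/2}$. With $W=\sum_{t<n}\mathbb E\|g_t\|^2$, we obtain from (7)
$$W\le\frac{100k}{\tau^2}\|b\|^2+\frac{27}{\tau^2}\sum_{r<n}\sum_i(B^{1/2})_{ii}(p_i^{-1}-1)\,\mathbb Eg_{r,i}^2\le\frac{100k}{\tau^2}\|b\|^2+\frac W2 .$$
By convexity, $\mathbb E\|B\bar y-b\|^2\le W/n\le\|b\|^2/4$. ∎

### B.3 Proof of Lemma 4.2

Let $\pi_i=\min\{1,\gamma w_i\}$, $a_i=A^{1/2}e_i$ and $v_i=(A+k^2I)^{-1/2}a_i$. Then $\sum_iv_iv_i^\top\preceq I$ and $\|v_i\|^2=(\phi_k(A)^2)_{ii}\le w_i$.

Apply Lemma A.1 to $X_i=(\mathbf 1_{i\in S}/\pi_i-1)v_iv_i^\top$, which vanishes when $\pi_i=1$. With the stated probability,
$$\sum_{i\in S}a_ia_i^\top/\pi_i\succeq\tfrac12(A-k^2I).$$
Let $P$ project onto the orthogonal complement of $\{a_i:i\in S\}$. Multiplying by $P$ on both sides gives $\|PAP\|\le k^2$.

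The matrix $\tilde A$, padded with zeros, is $\hat A=A^{1/2}PA^{1/2}$. Hence $\hat A\preceq A$ and $\|\hat A\|\le k^2$. Also $\tilde A\succeq I$, because $\tilde A^{-1}$ is a principal submatrix of $A^{-1}$.

Finally, $\sqrt t/k\le\sqrt2\,\phi_k(t)$ on $[0,k^2]$. By Lemma A.2,
$$\hat A^{1/2}/k\preceq\sqrt2\,\phi_k(\hat A)\preceq\sqrt2\,\phi_k(A).$$
Taking diagonal entries completes the proof. ∎

### B.4 Proof of Lemma 4.4

**The prior.** For a block of size $m$, start from the density $p_0$ of Lemma A.3, with probability $\mathbb P_0$ and expectation $\mathbb E_0$. Let $[t]$ denote $t$ clipped to $[0,1]$, and define
$$\chi(H)=\Big[2-\frac{2\lambda_{\max}(H)}{Km}\Big]\Big[\frac{m\lambda_{\min}(H)}{\zeta}-1\Big].$$
This cutoff is supported on $(\zeta/m)I\preceq H\preceq KmI$. Its local Lipschitz constant in operator norm is at most
$$l(H)=\frac2{Km}\mathbf 1\{\lambda_{\max}(H)\ge Km/2\}+\frac m\zeta\mathbf 1\{\lambda_{\min}(H)\le2\zeta/m\}.$$
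By Lemma A.3 and Markov's inequality, these two events have $\mathbb P_0$-probabilities at most $C/K$ and $C\zeta^{5/4}$. Fix a large universal $K$, and then a small universal $\zeta$, so that for every $m$,
$$\mathbb E_0\chi\ge\tfrac12,\qquad 2Km\,\mathbb E_0l\le C/K+CK\zeta^{1/4}m^2\le m^2/8.\tag{8}$$

Draw $(H_j,b_j)$ independently for each block, with density proportional to $\chi p_0$. Let $\vartheta$ collect all these parameters. With $\Sigma=\sum_jm_j^2$, its dimension is $D\ge\Sigma/2$. Its density $p$ is locally Lipschitz on $\mathbb R^D$, and both $p$ and its derivative have Gaussian tails.

Put $z_j=H_j^{-1}b_j$ and $y=(\sqrt{m_j}\,z_j)_j$. Each block density is at most $2p_0$. Minkowski's inequality therefore gives
$$\mathbb E\|y\|^{5/2}\le C\Sigma^{5/4}.\tag{9}$$

**A posterior identity.** Consider a deterministic algorithm making $N\le\Sigma/8$ adaptive linear measurements of $\vartheta$. We may assume the measurement vectors are orthonormal. Complete them measurably to an adaptive orthonormal basis. The resulting change of coordinates preserves Lebesgue measure, by repeated use of Fubini's theorem. So, given the answers, $\vartheta$ has density proportional to $p$ on an affine space $V$ of dimension $D-N$.

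Let $\vartheta'$ be a conditionally independent copy of $\vartheta$. On $V$, the vector field $\vartheta\mapsto\vartheta'-\vartheta$ has divergence $-(D-N)$. Integration by parts on $V$ gives
$$\mathbb E\big[\partial_{\vartheta'-\vartheta}\log p(\vartheta)\big]=D-N.\tag{10}$$

We evaluate the left side block by block. Write $Q(x)=\frac12x^\top Hx-b^\top x$, and let $Q'$ be its counterpart for $\vartheta'$. The directional derivative of $-\frac12b^\top H^{-1}b$ is
$$Q'(z)-Q(z)=\tfrac12\|z-z'\|_{H'}^2+\min Q'-\min Q .$$
By exchangeability, the difference of minima has mean zero, and so does the derivative of $-\frac12\operatorname{tr}H$. Since $\|H-H'\|\le Km$, the cutoff contributes at most $Km\,\mathbb E[l/\chi]\le m^2/8$, by (8).

Using $H_j'\preceq Km_jI$ in (10), we get
$$\frac K2\,\mathbb E\|y-y'\|^2\ge D-N-\frac\Sigma8\ge\frac\Sigma4 .$$
The expected posterior variance of $y$ is half of $\mathbb E\|y-y'\|^2$. Hence every estimator satisfies
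$$\mathbb E\|\hat y-y\|^2\ge\Sigma/(4K).\tag{11}$$
Conditioning on the seed extends (11) to randomized algorithms.

**Reduction to optimization.** Put $\Gamma=K/\zeta$ and $t=R/(C_1\sqrt\Sigma)$. Give block $j$ the Hessian $(\mu m_j/\zeta)H_j$, and let the minimizer be $ty$. The coefficients of this quadratic are affine in $\vartheta$. It belongs to the stated class whenever $\|y\|\le C_1\sqrt\Sigma$.

A successful optimizer returns a point within $r=\sqrt{2c_1}\,R$ of the minimizer. Run it $C\log(1/\delta)$ times, and select an output that is within $2r$ of more than half of the outputs, if there is one. With probability at least $1-\delta$, the selected point is within $3r$ of the minimizer. Project it onto the ball of radius $R$ and divide by $t$. By (9), the resulting estimator obeys
$$\mathbb E\|\hat y-y\|^2\le(18c_1+4\delta)C_1^2\Sigma+4\,\mathbb E\big[\|y\|^2;\|y\|>C_1\sqrt\Sigma\big]\le\big((18c_1+4\delta)C_1^2+CC_1^{-1/2}\big)\Sigma .$$
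Choose $C_1$ large, and then $c_1$ and $\delta$ small, so that this is below $\Sigma/(4K)$. By (11), the constantly many runs together use more than $\Sigma/8$ measurements. ∎

## C Proof of Main Theorems

### C.1 Proof of Theorem 4.3

Admissibility gives $d\phi_k(1)\le2k$, so $d\le3k^2$. Let $\delta'=e^{-C_2\mathcal L}$ for a large constant $C_2$.

**Step 1: solving with good weights.** By Lemma 4.2, the hypotheses of Lemma 4.1 hold in Algorithm 1 except with probability $\delta'$. Each round then divides the expected squared residual by at least four. We have $\|\tilde b\|\le(1+\kappa)\|b\|$, and the final residual $Ax-b$ is $\tilde Ay-\tilde b$ padded with zeros. By Markov's inequality, $C\mathcal L$ rounds give $\|Ax-b\|\le\delta'\|b\|$ except with probability $\delta'$.

We count the queries using Chernoff's bound, again outside probability $\delta'$. We have $|S|\le Ck\mathcal L$, and reading $A_{SS}$ costs $|S|^2$ queries. Given $y$, another $|S|$ queries determine
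$$\tilde y=(-A_{SS}^{-1}A_{S\bar S}y,\ y).$$
Each entry $(\tilde Ay)_i=e_i^\top A\tilde y$ then costs one query. There are $Ck\mathcal L^3$ momentum steps, and $\sum_ip_i\le Ck\mathcal L^2$. The total is at most $Ck^2\mathcal L^5$, including all right sides. We stop any run that would exceed this cap.

**Step 2: learning the weights.** The matrices $A_r=I+2^{-r}(A-I)$ satisfy
$$I\preceq A_{r+1}\preceq A_r\preceq2A_{r+1}.$$
A row query to any of them costs one row query to $A$. For $r=\lceil\log_2\kappa\rceil$, we have $A_r\preceq2I$, so the constant weights $\phi_k(2)$ are good.

Suppose we have good weights for $A_r$, where $r\ge1$. They are also good for every $A_{r+j}$. Define
$$\psi(t)=\sum_{j\ge0:\ 2^j\le k^2}\Big(\frac{2^j}{k^2}\Big)^{1/4}\frac t{t+2^j-1}.$$
For $t\ge1$, the last fraction is within a factor two of $\min\{1,t/2^j\}$. Summing the two geometric ranges gives
$$c\,\phi_k(t)\le\psi(t)^2\le C\phi_k(t).$$
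Since $A_r+(2^j-1)I=2^jA_{r+j}$, we have
$$\psi(A_r)z=\sum_j(2^j/k^2)^{1/4}\big(z-(1-2^{-j})A_{r+j}^{-1}z\big).$$
Step 1 computes this vector with error at most $C\delta'\|z\|$, using $C\mathcal L$ solves.

Apply this to $C\mathcal L$ independent standard Gaussian vectors $z$. By chi-square concentration, the mean of $(\psi(A_r)z)_i^2$ is within a factor two of $(\psi(A_r)^2)_{ii}$ for all $i$, except with probability $\delta'$. These diagonal entries are at least $1/k$. Also $\|z\|^2\le Cd\mathcal L$ for all the vectors, except with probability $\delta'$. For large $C_2$, the solver errors therefore change the means by at most another factor two.

Finally, $\phi_k(A_{r-1})\preceq\sqrt2\,\phi_k(A_r)$. A universal multiple of the computed means thus dominates the diagonal of $\phi_k(A_{r-1})$. Its sum is at most $C\operatorname{tr}\phi_k(A_r)\le2Ck$, with $C$ independent of $r$ and of $C_0$. Taking $C_0$ large enough closes the induction.

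The whole chain uses $C\mathcal L^3$ solves. Its cost is $Ck^2\mathcal L^8$, and its failure probability is at most $C\mathcal L^3\delta'\le\delta$.

**Step 3: inexact answers.** Normalize $\|b\|=1$. Implement each sampling decision by comparing its probability with a fresh uniform variable. The seed consists of these variables and the Gaussian vectors.

Fix $(A,b)$. Almost surely, the exact run has no ties in its finitely many comparisons. The query cap depends only on their outcomes. All other operations are continuous near the exact run, because the inverted matrices are principal submatrices of some $A_r\succeq I$. (A perturbed run stops if it meets a singular matrix.)

So, for almost every seed, sufficiently small changes in $b$ and in the answers preserve all decisions and change the output arbitrarily little. Changing $A$ slightly is a special case of changing the answers. Consequently there are $\eta(A,b)>0$, a neighborhood of $(A,b)$, and a set of seeds of probability at least $1-2\delta$ with the following property. On these seeds, every run on an input in the neighborhood, with errors at most $\eta(A,b)\|v\|$, has residual at most $2\delta$.

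The set of admissible inputs is compact. Take a finite subcover and the smallest $\eta$. Replacing $\delta$ by $\delta/2$ proves the theorem. ∎

### C.2 Proof of Theorem 4.5

We prove the upper bound in a form that is used again in C.3.

**Proposition C.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\mu>0$, $\|M\|\le L$, and $M/\mu$ $k$-admissible. Algorithm 2 finds an $\varepsilon$-suboptimal point with probability at least $0.9$, using at most*
$$Cq^2k^2\log^9\big(2+dkqL/\mu+LR^2/\varepsilon\big)+Cq^3d\sigma^2/(\mu\varepsilon)$$
*coordinate queries. It needs no further knowledge of the profile.*

*Proof.* The matrix $H$ is an average of Hessians, so $\mu I\preceq H\preceq M\preceq qH$. Thus $H/\mu$ is $k$-admissible, and
$$q^{-1}H\preceq\nabla^2f\preceq qH .$$
Write $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$ and $T=\lceil Cq^2\log(2+LR^2/\varepsilon)\rceil$.

Use Theorem 4.3 with $\delta=\min\{1/(100T),\sqrt{\mu/L}/4\}$. Use Lemma 3.1(b) with the corresponding tolerance and total query budget. With probability at least $0.98$, all $T$ solves satisfy $\|Hp-\hat g\|_*\le\frac14\|\hat g\|_*$.

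Consider a step with a successful solve. Put $g=\nabla f(x^t)$, $e=\hat g-g$ and $\Delta_t=f(x^t)-f^*$. The two Hessian bounds give
$$\Delta_{t+1}\le\Delta_t+\frac{\|Hp-g\|_*^2-\|g\|_*^2}{2q},\qquad\|g\|_*^2\ge\frac{2\Delta_t}q .$$
Also $\|Hp-g\|_*\le\frac14\|g\|_*+\frac54\|e\|_*$. With $\rho=1-1/(2q^2)$, these inequalities imply
$$\Delta_{t+1}\le\rho\Delta_t+\frac2{q\mu}\|e\|^2 .$$

Take $n=Cq\sigma^2/(\mu\varepsilon)$ and $n_t=1+\lfloor n\rho^{(T-1-t)/2}\rfloor$. We have $\sum_{j\ge0}\rho^{j/2}\le4q^2$. By Lemma 3.1(a), for a sufficiently large constant in $n$,
$$\mathbb E[\Delta_T;\ \text{all solves succeed}]\le\frac{\rho^TLR^2}2+\frac\varepsilon{60}+\frac{8qL^2\alpha^2d^2}\mu .$$
For small $\alpha$, this is at most $\varepsilon/20$. Markov's inequality gives the success probability.

The gradient estimates cost at most $d(T+4q^2n)$ queries, and the $T$ solves account for the first term. ∎

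Together with (4), this proves the upper bound. We now prove the lower bound.

**The dimension and noise terms.** Take
$$F(x,\xi)=\tfrac\mu2\|x\|^2-\langle\mu x^*+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I/d),\qquad x^*\sim\mathcal N(0,\beta I),$$
where $\beta=C_3\varepsilon/(\mu d)$. A query reveals $\langle x^*+\xi/\mu,v\rangle$ for a unit vector $v$. The posterior is Gaussian. If $\sigma>0$, its precision matrix is
$$\beta^{-1}I+\frac{\mu^2d}{\sigma^2}\sum_{t\le N}v_tv_t^\top .$$

Suppose $N\le d/2$ or $N\le\sigma^2/(2\mu^2\beta)$. A dimension count in the first case, and a trace count in the second, show that the posterior covariance has at least $\lceil d/2\rceil$ eigenvalues of size at least $\beta/2$. Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. The success probability is therefore at most
$$\mathbb P\big(\chi^2_{\lceil d/2\rceil}\le4d/C_3\big)\le0.1$$
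for large $C_3$.

On the other hand, $\mathbb P(\|x^*\|>R)\le C_3\varepsilon/(\mu R^2)\le0.1$ when $c$ is small. A valid algorithm would succeed with probability at least $0.6$. Hence
$$N_d(\varepsilon)\ge\max\Big\{\frac d2,\ \frac{d\sigma^2}{2C_3\mu\varepsilon}\Big\}.\tag{12}$$

**The spectral term.** For each $r\ge1$ with $2^r\le d$, put
$$n_r=\min\Big\{2^{r-1},\sqrt{\lambda_{2^r}/(\Gamma\mu)}\Big\}.$$
If $n_r\ge1$, tile the indices in $[2^{r-1},2^r)$ with blocks whose size is the largest power of two not exceeding $n_r$. These blocks contribute at least $2^{r-2}n_r$ to $\Sigma=\sum_jm_j^2$.

Every matrix in Lemma 4.4 for these blocks satisfies $\mu I\preceq A\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. So it respects the profile. Each query is a linear measurement of $(A,b)$, and therefore $N_d(\varepsilon)\ge c_2\Sigma$.

The terms of $\Phi(\mu)$ with indices in $[2^r,2^{r+1})$ sum to at most $2^{r+2}\sqrt\Gamma\,n_r$. If $n_r<1$, each of them is at most $\sqrt\Gamma$. The term with index $1$ equals $1$. Consequently,
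$$\Phi(\mu)\le16\sqrt\Gamma\,\Sigma+\sqrt\Gamma\,d .$$
Combining this with (12) proves the theorem. ∎

### C.3 Proof of Theorem 4.7

**Upper bound.** We embed the problem into a strongly convex one whose coordinate directions are $s$-sparse in the original space. Put
$$\nu=\frac{\varepsilon}{80R^2},\qquad d_\nu=\sum_i\min\{1,\lambda_i/\nu\}\le\Phi(\nu),$$
$$n=\lceil4(d_\nu+3d/s)\rceil,\qquad J=\lceil\log_2(\lambda_1/\nu)\rceil .$$

Let $u$ have a uniformly random support of size $s$, with independent entries $\pm\sqrt{d/s}$ on it. Then $\mathbb Euu^\top=I$. Write $\gamma=\mathbb Eu_i^2u_j^2\le1$ for $i\ne j$. For $W\succeq0$ and any vector $r$, expansion gives
$$\mathbb E[(u^\top r)^2u^\top Wu]=\gamma\big(\|r\|^2\operatorname{tr}W+2r^\top Wr\big)+(d/s-3\gamma)\sum_ir_i^2W_{ii}.$$

Let $G_0,\dots,G_{J-1}$ be independent matrices, each with $n$ independent columns distributed as $u/\sqrt n$. The last identity implies
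$$\mathbb E\|r-G_jG_j^\top r\|_W^2\le\frac{\operatorname{tr}W+3(d/s)\|W\|}n\,\|r\|^2.\tag{13}$$
Set $G=[G_0,\dots,G_{J-1}]$ and $m=nJ$. Define
$$\tilde f(y)=f(Gy)+\tfrac\nu2\|y\|^2,\qquad y\in\mathbb R^m .$$
A coordinate query to $\tilde f$ costs one $s$-sparse query to $f$.

*The embedding contains a good point.* Let $P_j$ project onto the eigenvectors of $M$ with eigenvalue above $2^j\nu$. In particular $P_J=0$. Define
$$r_0=P_0x^*,\qquad y_j=G_j^\top r_j,\qquad\zeta_j=r_j-G_jy_j,\qquad r_{j+1}=P_{j+1}\zeta_j .$$
For $y=(y_0,\dots,y_{J-1})$, telescoping gives
$$x^*-Gy=(I-P_0)x^*+\sum_{j<J}(I-P_{j+1})\zeta_j .$$
The summands are martingale differences.

Apply (13) with $W=P_{j+1}$, whose trace is at most $d_\nu$. This gives $\mathbb E\|r_j\|^2\le4^{-j}R^2$. Next apply it with $W=M(I-P_{j+1})$, whose norm is at most $2^{j+1}\nu$ and whose trace is at most $2^{j+1}\nu d_\nu$. We obtain
$$\mathbb E\|x^*-Gy\|_M^2\le\nu R^2+\sum_{j\ge0}\frac{2^{j+1}\nu}4\,4^{-j}R^2=2\nu R^2,\qquad\mathbb E\|y\|^2\le\tfrac43R^2 .$$
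Since $f(x)-f^*\le\frac12\|x-x^*\|_M^2$, it follows that $\mathbb E[\min\tilde f-f^*]\le2\nu R^2$. With probability at least $0.95$, we therefore have $\min\tilde f-f^*\le\varepsilon/2$. On this event, the minimizer of $\tilde f$ has norm at most $\sqrt{80}\,R$.

*The embedded matrix is admissible.* The function $\tilde f$ is $\nu$-strongly convex. It is quadratically regular with ratio $q$ and matrix $\tilde M=G^\top MG+\nu I$, and $\|\tilde M\|\le Jd\lambda_1+\nu$.

Let $k^2=m+J\Phi(\nu)$ and $h(t)=\min\{k,\sqrt t,t\}$. The function $h$ is concave, $h(0)=0$, and $k\phi_k(1+t)\le1+h(t)$. The matrices $G^\top MG$ and $M^{1/2}GG^\top M^{1/2}$ have the same nonzero eigenvalues, and $\mathbb EGG^\top=JI$. By Lemma A.2 and Jensen's inequality,
$$k\,\mathbb E\operatorname{tr}\phi_k(\tilde M/\nu)\le m+\operatorname{tr}h(JM/\nu)\le m+k^2+J\Phi(\nu)=2k^2 .$$
So $\operatorname{tr}\phi_k(\tilde M/\nu)\le40k$ with probability at least $0.95$. Since $\phi_{20k}\le\phi_k$, the matrix $\tilde M/\nu$ is then $20k$-admissible.

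Apply Proposition C.1 to $\tilde f$ with accuracy $\varepsilon/2$, and return $G\hat y$. The success probability is at least $0.8$. Since $k^2\le CJ(d/s+\Phi(\varepsilon/R^2))$, the cost is as claimed.

**Lower bound.** We use three families of quadratics.

*The sparsity term.* Take $f(x)=\frac{\lambda_1}2(x_j-\omega R)^2$, with a uniform index $j$ and a uniform sign $\omega$. Success requires $\omega\hat x_j>0$. All answers are zero until the support of a query contains $j$. Along the all-zero transcript, $N$ queries cover at most $Ns$ indices. The success probability is therefore at most $1/2+Ns/d$, and $N\ge d/(6s)$.

*The large eigenvalues.* Let $c'\le1/60$ be a valid accuracy constant in Theorem 4.5, and now put $\nu=\varepsilon/(c'R^2)$. Taking $c\le c'/3$ ensures $\lambda_1\ge3\nu$. Let $d_0$ be the number of indices with $\lambda_i\ge\nu$. Applying Theorem 4.5 to functions of the first $d_0$ coordinates gives
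$$N\ge c\sum_{i\le d_0}\min\{i,\sqrt{\lambda_i/\nu}\}.$$

*The small eigenvalues.* Suppose $d_0<d$, and choose $n$ maximizing $n\lambda_{d_0+n}$. Put $\lambda=\lambda_{d_0+n}<\nu$ and $t=n\lambda/\nu$. Then
$$\sum_{i>d_0}\lambda_i/\nu\le t(1+\log d).$$
It remains to show $N\ge ct$. Since $N\ge1$, we may assume that $t$, and hence $n$, exceeds a large constant.

On $n$ coordinates, take $u\sim\mathcal N(0,I/n)$, $a=R/2$, and
$$f(x)=\tfrac\lambda2\|x\|^2+\tfrac\nu2(\langle u,x\rangle-a)^2 .$$
With probability at least $0.99$, we have $\|u\|^2\in[1/2,2]$. The Hessian then has one eigenvalue at most $3\nu$ and $n-1$ eigenvalues equal to $\lambda$, so it respects the profile. Moreover,
$$\|x^*\|\le a/\|u\|\le R,\qquad f^*=\frac{\nu a^2}2\cdot\frac\lambda{\lambda+\nu\|u\|^2}\le\frac{\nu a^2}3 .$$

A successful output has $f(\hat x)\le0.4\,\nu a^2$. This forces $\|\hat x\|^2\le\nu a^2/\lambda$ and $\langle u,\hat x\rangle\ge a/10$. Thus the projection of $u$ onto $\hat x$ has squared length at least $t/(100n)$.

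Each query $(x,v)$ can be answered from $\langle u,x\rangle$ and $\langle u,v\rangle$. Count the output as one more measurement. Successive orthonormalized measurements of $u$ are independent $\mathcal N(0,1/n)$ variables, even when chosen adaptively. So the projection of $u$ onto their span has expected squared length at most $(2N+1)/n$. Markov's inequality gives $100(2N+1)/t\ge1/2$, and hence $N\ge ct$.

Combining the three bounds with $\Phi(\nu)\ge c'\,\Phi(\varepsilon/R^2)$ completes the proof. ∎

## D Proof of Corollary 4.6

Let $h=\max_i\min\{i,\sqrt{\lambda_i/\mu}\}$ and $m=\lfloor h/\sqrt\Gamma\rfloor$. If $m=0$, the claim follows from (12).

Otherwise, use Lemma 4.4 with a single block on the first $m$ coordinates. This family respects the profile, because $\lambda_m\ge h^2\mu\ge\Gamma m^2\mu$.

A query whose coordinate lies outside the block has a known answer. The number of other queries is binomial with mean $Nm/d$. Stop the algorithm if this number would exceed $20Nm/d$. By Markov's inequality, its success probability remains at least $2/3-1/20>3/5$. Lemma 4.4 gives $20Nm/d\ge c_2m^2$, and therefore $N\ge c\,dh$. ∎
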